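# Model Size and Complexity in Fragments of the Logic of Binary Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Lorini proved that, with infinitely many features, satisfiability in their modal logic of (possibly partial) classifiers is NEXPTIME-complete, and NP-complete if only the universal modality is used. In the same setting, we give quantitative bounds for every finite family of modal operators, in terms of two numbers that we call its width and its $\ell$-span. A satisfiable formula with fewer than $2^\ell$ modal subformulas has a model with at most $2^{\text{span}}$ states. For every family, this many states are forced by a formula of length $2^\ell$ times a polynomial in $\ell$ and the size of the family. Every family also encodes nondeterministic computations of $2^{\text{width}}$ steps, while its satisfiability problem needs only $2^{\text{width}}$ times polynomial space. When width and span obey regularly growing bounds, satisfiability is complete for a class of alternating machines, in which the width governs time and the span governs universal branching. NP and NEXPTIME are the two ends of this scale, and an infinite strict hierarchy lies between them.

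## 1 Introduction

To explain a decision of a classifier is to say what would happen if some features were changed and the others held fixed. Several statements of this kind may contradict each other. The modal logic of Liu and Lorini [11] turns the question of their consistency into a satisfiability problem. Its formula $[X]\varphi$ says that $\varphi$ holds of every instance that agrees with the actual one on the features in $X$.

The complexity result of [11] has three cases. Satisfiability is polynomial for a fixed finite set of features. With infinitely many features it is NEXPTIME-complete, and it drops to NP-complete if $[\emptyset]$ is the only operator. For the underlying *ceteris paribus* logic, Grossi, Lorini and Schwarzentruber [6, 7] identified two further fragments. Satisfiability is NP-complete if the sets $X$ have bounded cardinality, and PSPACE-complete if they are nested [6, Section 2.3 and Theorems 4 and 5]. Quite simple specifications lie outside these fragments.

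**Example 1 (The audit, informal).** A bank classifies loan applications using thousands of features, a few of which are protected. It claims that changing protected features never overturns a rejection, and that someone is accepted in every protected group. An auditor asks whether these claims are consistent with the bank's other rules. The first claim fixes the non-protected features and the second fixes the protected ones. The former set is large, and the two sets are not nested.

Which property of a family of operators makes reasoning hard? We answer with two numbers, defined from the cardinalities and intersections of the sets $X$.

1. The *span* determines the size of models, with matching upper and lower bounds for each family (Theorem 1). This gives a necessary and sufficient condition for the polynomial model property (Corollary 1).
2. The *width* bounds the space needed to decide satisfiability (Theorem 2). Conversely, each family encodes nondeterministic computations of $2^{\text{width}}$ steps (Theorem 3).
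3. The formulas whose width and span obey given regular bounds have a satisfiability problem that is complete for a class of alternating machines (Theorem 4). The two infinite-variable cases of [11] correspond to the smallest and the largest bounds.

The lower bounds in items 1 and 2 hold for every individual family, even one without $[\emptyset]$, and they lose no constant factor in the exponent.

**Outline.** Section 2 recalls the logic and defines width and span. Section 3 states the results on model size and complexity. Section 4 applies them to explanations over a finite feature set that is part of the input. The proofs are in the technical annex.

Besides [6, 7, 11], the closest work is Schwarzentruber's analysis of nested coalitions in STIT logic [13]. Restrictions on dependency sets have also been studied for dependency quantified Boolean formulas [12], where all valuations are present, unlike in a classifier model. Several of our tools are borrowed. Selecting witnesses and encoding quantified Boolean formulas by trees go back to Ladner [10]. The probabilistic step in our lower bounds is inspired by random linear network coding [9]. Checking a computation by sorting its trace is due to Gurevich and Shelah [8], and routing networks serve this purpose in [2].

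## 2 The Language and Its Fragments

### 2.1 Language and Classifier Models

Let $\mathit{Atm}_0$ be a countably infinite set of atoms (features) and $\mathit{Val}$ a fixed finite nonempty set of decisions. The language of [11] is

$$\varphi ::= p \mid \mathsf t(c) \mid \neg\varphi \mid \varphi\wedge\varphi \mid [X]\varphi,$$

where $p\in \mathit{Atm}_0$, $c\in \mathit{Val}$, and $X\subseteq \mathit{Atm}_0$ is finite. We write $\langle X\rangle$ for $\neg[X]\neg$. The length $|\varphi|$ counts all symbols, including brackets and the atoms listed in operators. Logarithms are binary, machines are multitape Turing machines, and completeness refers to polynomial-time many-one reductions.

**Definition 1 (Classifier model [11]).** A *model* is a pair $C=(S,f)$ with $S\subseteq 2^{\mathit{Atm}_0}$ and $f:S\to \mathit{Val}$. At a state $s\in S$, the connectives have their usual meaning, and

$$
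\begin{aligned}
(C,s)\models p &\iff p\in s,\\
(C,s)\models \mathsf t(c) &\iff f(s)=c,\\
(C,s)\models [X]\varphi &\iff (C,s')\models\varphi \text{ for all } s'\in S \text{ with } s'\cap X=s\cap X.
\end{aligned}
$$

A model *of* $\varphi$ is one in which $\varphi$ holds at some state. An *$X$-class* is a maximal set of states that agree on $X$.

### 2.2 Width and Span

A *signature* is a finite nonempty family $H$ of finite subsets of $\mathit{Atm}_0$. Its size is $\|H\|=\sum_{X\in H}(1+|X|)$. The fragment $\mathcal L^H$ consists of the formulas whose operators $[X]$ all have $X\in H$. Atoms outside operators are unrestricted, as in the NP fragment $\mathcal L^{\{\emptyset\}}$ of [11].

**Definition 2 (Core, width and span).** The *core* of $X\in H$ is

$$\mathrm{core}(X)=\bigcap\{Y\in H : |Y|\ge |X|\}.$$

The *width* of $H$ is $\mathrm{wd}(H)=\max_{X\in H}|X\setminus \mathrm{core}(X)|$. For an integer $\ell\ge1$, the *$\ell$-span* of $H$ is $\mathrm{sp}_\ell(H)=|P_\ell(H)|$, where

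$$P_\ell(H)=\bigcup_{X\in H}\{\,j\in\mathbb N : |\mathrm{core}(X)|<j\le |X|+\ell\,\}.$$

Both numbers are computable in time polynomial in $\|H\|+\ell$. Table 1 gives some values.

| Signature | Width | $\ell$-span |
|---|---|---|
| $\{\emptyset\}$ | $0$ | $\ell$ |
| nested sets of sizes $n_1<\dots<n_h$ | $0$ | $\ell+\sum_{i<h}\min(\ell,n_{i+1}-n_i)$ |
| $\emptyset$ and two disjoint sets of sizes $1\le a\le b$ | $a$ | $a+\ell+\min(\ell,b-a)$ |
| the $m$-element subsets of an $(m+1)$-element set | $m$ | $m+\ell$ |

*Table 1: Width and span of some signatures.*

The set $P_\ell(H)$ is a union of intervals of length at least $\ell$, one for each cardinality in $H$. In particular, $t$ translates of it cover $P_{t\ell}(H)$. This gives the following fact.

**Fact 1.** *If the members of $H$ have $h$ distinct cardinalities, then $h\le \mathrm{sp}_\ell(H)\le \max_{X\in H}|X|+\ell$. If $\mathrm{sp}_{\ell_0}(H)\le c\,\ell_0$, then $\mathrm{sp}_\ell(H)\le c\,(\ell+\ell_0)$ for every $\ell$.*

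A *modal subformula* is one of the form $[X]\psi$. Let $\ell(\varphi)$ be the least $\ell\ge 1$ such that $\varphi$ has fewer than $2^\ell$ modal subformulas. Let $H(\varphi)$ be the family of sets indexing the operators of $\varphi$, or $\{\emptyset\}$ if there are none. We put $\mathrm{wd}(\varphi)=\mathrm{wd}(H(\varphi))$ and $\mathrm{sp}(\varphi)=\mathrm{sp}_{\ell(\varphi)}(H(\varphi))$.

**Example 2 (The audit, formal).** Let $\mathsf{PF}$ and $\mathsf{NF}$ be the protected and non-protected features, with $|\mathsf{PF}|\le|\mathsf{NF}|$. The bank's claims are $[\emptyset](\mathsf t(0)\to[\mathsf{NF}]\mathsf t(0))$ and $[\emptyset]\langle\mathsf{PF}\rangle\mathsf t(1)$. Their signature has width $|\mathsf{PF}|$ and $\ell$-span at most $|\mathsf{PF}|+2\ell$, however large $\mathsf{NF}$ is.

## 3 Model Size and Complexity

### 3.1 Model Size

Our first result shows that the span measures how many states a fragment can force.

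**Theorem 1.** *Let $H$ be any signature and let $\ell\ge1$.*

*(a) If $\varphi\in\mathcal L^H$ has fewer than $2^\ell$ modal subformulas and $(C,s)\models\varphi$, then $\varphi$ holds at $s$ in a submodel of $C$ with at most $2^{\mathrm{sp}_\ell(H)}$ states.*

*(b) There is a satisfiable $\varphi\in\mathcal L^H$ of length $2^\ell(\|H\|+\ell)^{O(1)}$ all of whose models have at least $2^{\mathrm{sp}_\ell(H)}$ states. The implied constant is absolute.*

A set of formulas has the *polynomial model property* if its satisfiable members have models with polynomially many states in their length.

**Corollary 1.** *Let $\mathcal H$ be a class of signatures closed under nonempty subfamilies, and put $\ell_H=\lceil\log(1+\|H\|)\rceil$. Then $\bigcup_{H\in\mathcal H}\mathcal L^H$ has the polynomial model property if and only if $\mathrm{sp}_{\ell_H}(H)/\ell_H$ is bounded on $\mathcal H$.*

This covers the fragment given by any set of permitted operators, finite or infinite: take for $\mathcal H$ its finite nonempty subfamilies.

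### 3.2 Complexity: Individual Signatures

We use alternating machines [4] whose universal configurations have exactly two successors. A step from a universal configuration is called a *fork*.

**Theorem 2.** *Let the input be a signature $H$ and a formula $\varphi\in\mathcal L^H$. Put $n=\|H\|+|\varphi|$ and $\ell=\ell(\varphi)$. Satisfiability of $\varphi$ can be decided*

*(a) in nondeterministic time $2^{\mathrm{sp}_\ell(H)}n^{O(1)}$;*

*(b) by an alternating machine making at most $2^{\mathrm{wd}(H)}n^{O(1)}$ steps and at most $2\,\mathrm{sp}_\ell(H)$ forks on every branch;*

*(c) in deterministic space $2^{\mathrm{wd}(H)}n^{O(1)}$.*

The next theorem shows that every signature can make full use of its span and of its width.

**Theorem 3.**

*(a) Given a signature $H$, an integer $\ell\ge1$, and a closed prenex quantified Boolean formula $\Phi$ with at most $\mathrm{sp}_\ell(H)$ variables, one can compute a formula of $\mathcal L^H$ that is satisfiable if and only if $\Phi$ is true. The time is polynomial in $2^\ell+\|H\|+|\Phi|$.*

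*(b) Fix a nondeterministic machine $M$. Given a signature $H$ and a word $x$, one can compute a formula of $\mathcal L^H$ that is satisfiable if and only if $M$ accepts $x$ within $2^{\mathrm{wd}(H)}$ steps. The time is polynomial in $\|H\|+|x|$.*

The difficulty is that the sets in $H$ may overlap arbitrarily. Our formulas pass data from state to state through a sequence of operators. This is consistent only if different data never meet in the same $X$-class at the same stage. We prevent such meetings by placing the states according to a random linear code. The code serves only to show that a model exists, so the reductions are deterministic.

**Corollary 2.** *Let $H_1,H_2,\dots$ be signatures, with $H_m$ computable in time polynomial in $m$. Consider satisfiability of $\varphi\in\mathcal L^{H_m}$, where $m$ is given in unary. Put $w_m=\mathrm{wd}(H_m)$ and $s_m=\mathrm{sp}_{\lceil\log(m+1)\rceil}(H_m)$.*

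*(a) If $s_m=O(\log m)$, the problem is NP-complete. If $s_m/\log m\to\infty$, it is not in NP unless propositional tautologies $\chi$ in $v$ variables can be recognized in nondeterministic time $2^{o(v)}|\chi|^{O(1)}$.*

*(b) If $w_m=O(\log m)$, the problem is in PSPACE. If $w_m/\log m\to\infty$, it is not in NP, unconditionally, and it is not in PSPACE unless $\mathrm{NTIME}(2^n)\subseteq\mathrm{DSPACE}(2^{o(n)})$.*

*(c) If $w_m\ge m$ for all $m$, then for no $\varepsilon>0$ is the problem solvable in nondeterministic time $2^{(1-\varepsilon)m}(m+|\varphi|)^{O(1)}$.*

The exception in (a) would refute the nondeterministic strong exponential time hypothesis of [3].

### 3.3 Complexity: Bounded Width and Span

We now bound the two numbers as functions of the length of the formula.

**Definition 3 (Regular bounds).** A *regular bound* is a nondecreasing integer function $\kappa$ on the integers $n\ge2$, computable in time polynomial in $n$, such that $\lfloor\log n\rfloor\le\kappa(n)\le n$ and $\kappa(n^2)\ge2\kappa(n)$. For regular bounds $\kappa\le\sigma$:

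- $\mathcal L_{\kappa,\sigma}$ is the set of formulas with $\mathrm{wd}(\varphi)\le\kappa(n)$ and $\mathrm{sp}(\varphi)\le\sigma(n)$, where $n=\max(2,|\varphi|)$.
- $\mathrm{Alt}(\kappa,\sigma)$ is the class of languages decided by an alternating machine that, for some constant $c$, makes at most $2^{\kappa(n^c)}$ steps and $\sigma(n^c)$ forks on every branch, on every input of length $n\ge 2$.

Examples of regular bounds are $n$ and $\lfloor\log n\rfloor^\alpha$ for integers $\alpha\ge1$.

**Theorem 4.** *For all regular bounds $\kappa\le\sigma$, satisfiability for $\mathcal L_{\kappa,\sigma}$ is $\mathrm{Alt}(\kappa,\sigma)$-complete.*

**Corollary 3.** *Satisfiability for $\mathcal L_{\kappa,\sigma}$ has the complexity shown in Table 2. The classes in the second row increase strictly with $\alpha$ and lie strictly between NP and NEXPTIME.*

| Width bound $\kappa$ | Span bound $\sigma$ | Complete for |
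|---|---|---|
| $\lfloor\log n\rfloor$ | $\lfloor\log n\rfloor$ | NP |
| $\lfloor\log n\rfloor^\alpha$, $\alpha\ge2$ | $\lfloor\log n\rfloor^\alpha$ | $\mathrm{NTIME}(2^{O(\log^\alpha n)})$ |
| $\lfloor\log n\rfloor$ | $n$ | PSPACE |
| $n$ | $n$ | NEXPTIME |

*Table 2: Some instances of Theorem 4.*

The fragment in the first row contains the NP fragment of [11]. The one in the third row contains the nested fragment of [6]. The one in the last row is the full language.

## 4 Explanations and Biases

Contrastive explanation and bias refer to a finite set $A$ of all features. A model is *over $A$* if its states are subsets of $A$. We let $A$ be part of the input, which affects our two numbers very little.

**Proposition 1.** *Let $H\subseteq 2^A$ and let $\varphi\in\mathcal L^H$ use only features in $A$. Then $\varphi$ has a model over $A$ if and only if $\varphi\wedge\bigwedge_{c}[\emptyset](\mathsf t(c)\to[A]\mathsf t(c))$ is satisfiable. The signature $H\cup\{\emptyset,A\}$ has width $\mathrm{wd}(H)$ and $\ell$-span at most $\mathrm{sp}_\ell(H)+2\ell$.*

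Let $A$ be the disjoint union of $\mathsf{PF}$ and $\mathsf{NF}$. For a conjunction of literals $\lambda$ with set of atoms $X$, abductive explanation, contrastive explanation and bias are defined in [11] by

$$
\begin{aligned}
\mathsf{AXp}(\lambda,c)&=\lambda\wedge[\emptyset]\Big(\lambda\to\big(\mathsf t(c)\wedge\textstyle\bigwedge_{p\in X}\langle X\setminus\{p\}\rangle\neg\mathsf t(c)\big)\Big),\\
\mathsf{CXp}(\lambda,c)&=\lambda\wedge\langle A\setminus X\rangle\neg\mathsf t(c)\wedge\textstyle\bigwedge_{p\in X}[(A\setminus X)\cup\{p\}]\mathsf t(c),\\
\mathsf{Bias}(c)&=\mathsf t(c)\wedge\langle\mathsf{NF}\rangle\neg\mathsf t(c).
\end{aligned}
$$

Call a formula over $A$ an *audit formula* if each of its operators is indexed by a subset of $\mathsf{PF}$ or a superset of $\mathsf{NF}$. Audit formulas can combine and nest $\mathsf{Bias}$, the claims of Example 2, and both kinds of explanation by protected features.

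**Proposition 2.** *An audit formula $\varphi$ that has a model over $A$ has one with at most $4^{|\mathsf{PF}|}|\varphi|^2$ states. Hence satisfiability over $A$ is NP-complete for audit formulas with $|\mathsf{PF}|=O(\log|\varphi|)$, with no restriction on $\mathsf{NF}$.*

## 5 Conclusion

We have determined, for every signature, how many states its formulas can force, up to a polynomial factor in their length. We have also placed the NP and NEXPTIME results of [11] in a two-parameter scale of completeness results.

Two limits should be noted. For an individual signature, Theorem 3 realizes width and span separately, and we do not claim that every signature realizes them together as in Theorem 4. Also, all results concern classifiers that may be partial. Restricting to total classifiers would require a different analysis.

## A Technical annex

### A.1 Proof of Theorem 1(a)

Split $P_\ell(H)$ into maximal intervals of consecutive integers $P_1<\dots<P_h$. Let $H_i$ consist of the $X\in H$ whose interval in Definition 2 lies in $P_i$. Since that interval ends at $|X|+\ell$, members of later groups are larger. Let $K_i$ be the core of a smallest member of $H_i$. Then $K_1\subseteq\dots\subseteq K_h$, and $K_i\subseteq X$ for $X\in H_i$. Both $|K_i|+1$ and $|X|+\ell$ lie in $P_i$, so

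$$|X\setminus K_i|\le |P_i|-\ell\qquad(X\in H_i).$$

Put $S_0=\{s\}$. To obtain $S_i$ from $S_{i-1}$, consider every $K_i$-class of $C$ that meets $S_{i-1}$, every subformula $[X]\psi$ with $X\in H_i$, and every $X$-class inside that $K_i$-class. If $\psi$ fails somewhere in the $X$-class, add one state of it at which $\psi$ fails. Then

$$|S_i|\le|S_{i-1}|\big(1+(2^\ell-1)2^{|P_i|-\ell}\big)\le|S_{i-1}|\,2^{|P_i|}.$$

Hence $|S_h|\le2^{\mathrm{sp}_\ell(H)}$.

A state added at a stage $j\ge i$ agrees on $K_j\supseteq K_i$ with a state of $S_{j-1}$. By induction on $j$, every state of $S_h$ agrees on $K_i$ with a state of $S_{i-1}$. So if $X\in H_i$ and a subformula $[X]\psi$ fails in $C$ at $t\in S_h$, a witness in the $X$-class of $t$ was added at stage $i$. Induction on subformulas now shows that restricting $C$ to $S_h$ preserves their truth values at all states of $S_h$. ∎

### A.2 Proof of Theorem 2

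(a) Guess at most $2^{\mathrm{sp}_\ell(H)}$ rows, each consisting of a valuation of the atoms of $\varphi$ and a decision. Any such list describes a model, since atoms outside $\varphi$ can distinguish the rows. Evaluate the subformulas from the bottom up, handling $[X]\psi$ by sorting the rows on $X$. Theorem 1(a) gives correctness.

(b) This time let $H_1,\dots,H_h$ group the members of $H$ by cardinality, in increasing order. Let $K_i$ be the common core of the members of $H_i$. Again $K_1\subseteq\dots\subseteq K_h$.

Let $\Sigma$ consist of the subformulas of $\varphi$, the atoms in $\bigcup H$, and all $\mathsf t(c)$. A *type* is a subset of $\Sigma$ that respects $\neg$ and $\wedge$, contains exactly one $\mathsf t(c)$, and contains $\psi$ whenever it contains $[X]\psi$.

An *$i$-entry* is a pair $([X]\psi,Y)$ with $[X]\psi\in\Sigma$, $X\in H_i$ and $Y\subseteq X\setminus K_i$. An *$i$-table* is a set of $i$-entries. A type $\tau$ *obeys* an $i$-table $T$ if, for all $[X]\psi\in\Sigma$ with $X\in H_i$,

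$$[X]\psi\in\tau\iff([X]\psi,\ \tau\cap(X\setminus K_i))\in T.$$

The machine guesses a type $\tau_0\ni\varphi$ and makes a call at level $1$ with $Q=\{\tau_0\}$. A call at level $i$ receives a nonempty set $Q$ of types and tables $T_1,\dots,T_{i-1}$, and proceeds as follows.

1. Guess an $i$-table $T_i$. For each $i$-entry $([X]\psi,Y)\notin T_i$, guess a type $\tau$ with $\psi\notin\tau$ and $\tau\cap(X\setminus K_i)=Y$, and add it to $Q$.
2. Reject unless all types in $Q$ agree on $K_i$ and obey $T_1,\dots,T_i$. If $i=h$, accept.
3. Partition $Q$ according to the values on $K_{i+1}$. While several parts remain, guess a division of them into two nonempty groups, and fork to keep one group. Make a call at level $i+1$ with the remaining part.

A branch that would exceed $2\,\mathrm{sp}_\ell(H)$ forks rejects.

*Time.* There are at most $n2^{\mathrm{wd}(H)}$ entries over all levels, so $|Q|\le1+n2^{\mathrm{wd}(H)}$ throughout. A branch needs polynomially many sorts and scans of $Q$ and the tables. This takes $2^{\mathrm{wd}(H)}n^{O(1)}$ steps.

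*Soundness.* Let $Q^*$ be the set of all types in an accepting computation tree. For $\tau\in Q^*$, form a state from $\tau\cap \mathit{Atm}_0$ and a fresh atom private to $\tau$, and give it the decision named in $\tau$. We show by induction that a formula of $\Sigma$ holds at this state exactly when it belongs to $\tau$. Only the case $[X]\psi$, with $X\in H_i$, needs an argument.

All types at or below a level-$i$ call agree on $K_i$, and distinct level-$i$ calls have distinct values on $K_i$. Every type is passed down to a call at level $h$. Hence every $\tau\in Q^*$ obeys the table of the unique level-$i$ call with its values on $K_i$.

Suppose $[X]\psi\in\tau$ and $\tau'\in Q^*$ agrees with $\tau$ on $X\supseteq K_i$. Both obey the same table, so $[X]\psi\in\tau'$ and $\psi\in\tau'$. Suppose instead $[X]\psi\notin\tau$. Then step 1 of that call supplied a type that omits $\psi$ and agrees with $\tau$ on $X$. This completes the induction.

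*Completeness.* By Theorem 1(a), take a model of $\varphi$ with at most $2^{\mathrm{sp}_\ell(H)}$ states. Let $\tau_0$ be the type of a state satisfying $\varphi$. We attach to each level-$i$ call a $K_i$-class $D$, so that $Q$ consists of types of states in $D$. Let $T_i$ contain $([X]\psi,Y)$ when $\psi$ holds at all $t\in D$ with $t\cap(X\setminus K_i)=Y$. Take the new types from counterexamples in $D$. The classes along a branch are nested, so step 2 succeeds.

In step 3, the parts correspond to disjoint $K_{i+1}$-classes $D_1,D_2,\ldots\subseteq D$. Put $d_j=\lceil\log(|D|/|D_j|)\rceil$. Then $\sum_j2^{-d_j}\le1$. By Kraft's theorem [5, Section 5.2], there is a binary tree whose leaves are the parts, the $j$-th at depth at most $d_j$. Divide the parts according to this tree. Along a branch the logarithms telescope, so there are at most $\mathrm{sp}_\ell(H)+h\le2\,\mathrm{sp}_\ell(H)$ forks.

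(c) Alternating time $T\ge n$ can be simulated in deterministic space $O(T)$ [4]. ∎

### A.3 Links

Both parts of Theorem 3 use the following construction. We add sets of atoms by symmetric difference, regarding them as vectors over $\mathbb F_2$. For an atom $z$, put $z^1=z$ and $z^0=\neg z$. Every model we build has a constant decision function.

Let $H=\{X_1,\dots,X_m\}$. Two states are *adjacent* if they agree on some member of $H$, and *distance* refers to this graph. Write $\Box^N\theta$ for $\theta$ preceded by $N$ copies of $[X_1]\cdots[X_m]$. The relations are reflexive, so if $\Box^N\theta$ holds at $s$, then $\theta$ holds at all states within distance $N$ of $s$. If $\theta$ holds everywhere, so does $\Box^N\theta$.

Let $D_0,D_1$ be disjoint sets of $q$ fresh atoms each, where $q$ will be chosen later. Put $U=\bigcup H\cup D_0\cup D_1$, and call the atoms outside $U$ *auxiliary*. For nonempty $F\subseteq H$, put

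$$F^+=\{X\cup D_b : X\in F,\ b\in\{0,1\}\}.$$

Then $\bigcap F^+=\bigcap F$. As in the reduction axiom of [6, 11], the formula $[X\cup D_b]\psi$ is equivalent to

$$\bigwedge_{\delta}\big(\delta\to[X](\delta\to\psi)\big),$$

where $\delta$ ranges over the $2^q$ complete conjunctions of literals on $D_b$. We use this as an abbreviation in $\mathcal L^H$, and only for propositional $\psi$. Its length is $O(2^q(q+|X|+|\psi|))$.

A *link* consists of a nonempty $F\subseteq H$, a finite set $G$ of auxiliary atoms (its *cargo*), and auxiliary atoms $\gamma_0,\dots,\gamma_d$ (its *markers*), where $F^+=\{Y_1,\dots,Y_d\}$. Markers are private to their link and belong to no cargo. We call $\gamma_0$ the *start marker*, $\gamma_d$ the *end marker*, and the others *inner*. The *link formula* is

$$\bigwedge_{k=1}^d\Big(\gamma_{k-1}\to\Big(\langle Y_k\rangle\gamma_k\wedge\bigwedge_{z\in G,\ b\in\{0,1\}}\big(z^b\to[Y_k](\gamma_k\to z^b)\big)\Big)\Big).$$

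A set of states *fits* the link if no state contains an inner marker, and the states containing $\gamma_0$ and those containing $\gamma_d$ can be listed as $(s_a)_{a\in I}$ and $(s'_a)_{a\in I}$ so that:

- **(F1)** for a single $v\subseteq U\setminus\bigcap F$ and all $a\in I$, we have $s'_a\cap U=(s_a\cap U)+v$ and $s'_a\cap G=s_a\cap G$;
- **(F2)** for each $Y\in F^+$, the map $a\mapsto s_a\cap Y$ is injective.

**Lemma 1.**

*(i) Suppose $s$ satisfies $\gamma_0$ and the link formula holds at all states within distance $2|H|$ of $s$. Then some state within that distance satisfies $\gamma_d$ and agrees with $s$ on $G\cup\bigcap F$.*

*(ii) A set of states that fits each of several links can be extended so that all their link formulas hold everywhere. The only auxiliary atoms in the new states are cargo atoms and inner markers.*

*Proof.* (i) Follow the $d\le2|H|$ diamonds. Each step leads to an adjacent state and preserves $\bigcap F$. The boxes make it preserve $G$.

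(ii) Treat each link as follows. Put $v_{(0)}=\emptyset$ and $v_{(k)}=v\setminus(Y_1\cap\dots\cap Y_k)$. Then $v_{(d)}=v$, and $v_{(k-1)}$ and $v_{(k)}$ agree on $Y_k$. Put $s_{a,0}=s_a$ and $s_{a,d}=s'_a$. For $0<k<d$, add the states

$$s_{a,k}=\big((s_a\cap U)+v_{(k)}\big)\cup(s_a\cap G)\cup\{\gamma_k\}.$$

When all links have been treated, the states containing $\gamma_k$ are exactly the $s_{a,k}$. The states $s_{a,k-1}$ and $s_{a',k}$ agree on $Y_k$ exactly when $s_a$ and $s_{a'}$ do. By (F2), this means $a=a'$. So the $Y_k$-class of $s_{a,k-1}$ contains exactly one $\gamma_k$-state, and that state has the same cargo. ∎

### A.4 Proof of Theorems 3(a) and 1(b)

Let $P_\ell(H)=\{n_1<\dots<n_R\}$, so that $R=\mathrm{sp}_\ell(H)\le\|H\|+\ell$. Put

$$F_i=\{X\in H:|X|+\ell\ge n_i\},\qquad K_i=\bigcap F_i.$$

Some $X\in H$ satisfies $|\mathrm{core}(X)|<n_i\le|X|+\ell$, and $F_i$ contains every member of $H$ at least as large as $X$. Hence $F_i\neq\emptyset$ and $|K_i|\le n_i-1$.

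Let $q$ be least with $2^q>2^\ell R^2|H|$. For $j\le i$ and $Y\in F_i^+$,

$$|Y\setminus K_j|\ \ge\ (n_i-\ell+q)-(n_j-1)\ \ge\ i-j+1+q-\ell.\tag{1}$$

*The code.* Choose $v_j\subseteq U\setminus K_j$ uniformly and independently for $j=1,\dots,R$. For $a\in\{0,1\}^i$, put $e(a)=\sum_{j\le i}a_jv_j$.

Fix $i$ and $Y\in F_i^+$. There are $2^{i-j}$ words $a\in\{0,1\}^i$ whose first nonzero coordinate is $j$. For each of them, $e(a)\cap(Y\setminus K_j)$ is uniformly distributed, because $v_j$ is. By (1), the probability that one of these words has $e(a)\cap Y=\emptyset$ is at most $2^{\ell-q-1}$. Summing over $i$, $j$ and $Y$ gives at most $R^2|H|2^{\ell-q}<1$. By linearity, we can therefore fix the $v_j$ so that

$$a\mapsto e(a)\cap Y\ \text{ is injective on }\{0,1\}^i,\ \text{ for all } i \text{ and all } Y\in F_i^+.\tag{2}$$

*The formula.* After adding dummy variables, write $\Phi=Q_1z_1\cdots Q_Rz_R\,\chi$, with the $z_i$ auxiliary. For each $i\le R$ and $b\in\{0,1\}$, take a link with family $F_i$, cargo $\{z_1,\dots,z_{i-1}\}$, start marker $\alpha_{i,b}$ and end marker $\beta_{i,b}$.

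Let $\eta_i$ be $\alpha_{i,0}\wedge\alpha_{i,1}$ if $Q_i=\forall$, and $\alpha_{i,0}\vee\alpha_{i,1}$ if $Q_i=\exists$. Let $\eta_{R+1}=\chi$. Let $\theta$ be the conjunction of the link formulas and all implications $\beta_{i,b}\to(z_i^b\wedge\eta_{i+1})$. Put

$$\varphi=\eta_1\wedge\Box^{2|H|R}\theta.$$

Its length is $2^\ell(\|H\|+\ell)^{O(1)}+O(|\chi|)$, and it is computable in the required time.

*Suppose $\varphi$ holds at $s_0$.* We show, by downward induction on $i$, that if a state within distance $2|H|(i-1)$ of $s_0$ satisfies $\eta_i$, then its values of $z_1,\dots,z_{i-1}$ make $Q_iz_i\cdots Q_Rz_R\,\chi$ true. This is clear for $i=R+1$.

For $i\le R$, consider any $b$ such that the state satisfies $\alpha_{i,b}$. Lemma 1(i) gives a state within distance $2|H|i$ of $s_0$ that has the same values of $z_1,\dots,z_{i-1}$ and satisfies $\beta_{i,b}$. It therefore satisfies $z_i^b\wedge\eta_{i+1}$, and the induction hypothesis applies. This covers both values of $b$ if $Q_i=\forall$, and at least one otherwise. The case $i=1$ says that $\Phi$ is true.

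*Suppose $\Phi$ is true.* A winning strategy gives a prefix-closed set $W$ of binary words of length at most $R$, containing the empty word. A word of $W$ of length $i-1$ has both extensions in $W$ if $Q_i=\forall$, and one if $Q_i=\exists$. The words of length $R$ satisfy $\chi$. For $a\in W$ of length $i$, put

$$s(a)=e(a)\cup\{z_j:a_j=1\}\cup\{\beta_{i,a_i}\}\cup\{\alpha_{i+1,b}:ab\in W\},$$

omitting the end marker when $a$ is empty.

These states fit the link $(i,b)$, with $s(a)$ paired with $s(ab)$ for the words $ab\in W$ of length $i$. Condition (F1) holds with $v=bv_i$. Condition (F2) follows from (2), since $e(a)=e(a0)$. Apply Lemma 1(ii). The remaining implications of $\theta$ hold at the old states by construction, and at the new states vacuously. So $\varphi$ holds at the state of the empty word. This proves Theorem 3(a).

For Theorem 1(b), let all quantifiers be universal and let $\chi=z_1\vee\neg z_1$. Then $\varphi$ is satisfiable. If it holds at $s_0$, Lemma 1(i) and induction on $i$ show that every valuation of $z_1,\dots,z_i$ occurs at an $\eta_{i+1}$-state within distance $2|H|i$ of $s_0$. So every model has at least $2^R$ states. ∎

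### A.5 Tilings of the cube

A *tiling instance* consists of atoms $Z=\{z_1,\dots,z_r\}$, a finite set $E$ of further atoms, subsets $E_1,\dots,E_r\subseteq E$, and a propositional formula $\chi$ over $Z\cup E$. Write $a^{(j)}$ for $a\in\{0,1\}^r$ with its $j$-th bit flipped. A *tiling* assigns to each $a$ a set $g(a)\subseteq Z\cup E$ such that, for all $j$,

$$g(a)\models\chi,\qquad z_j\in g(a)\iff a_j=1,\qquad g(a)\cap E_j=g(a^{(j)})\cap E_j.$$

Number the vertices $0,\dots,2^r-1$ along the reflected Gray code. Consecutive vertices are then neighbours, and the number of a vertex is computable in polynomial time. The next lemma is a form of the sorting technique of [8, 2].

**Lemma 2.** *Fix a nondeterministic machine $M$ that idles after accepting. From a word $x$ and $r\ge1$, one can compute in time $(|x|+r)^{O(1)}$ a tiling instance in which a constant number of atoms of $E$ encode a transition of $M$. The sequences of transitions that its tilings place on the vertices $0,\dots,2^r-1$ are exactly the accepting runs of length $2^r$ of $M$ on $x$.*

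*Proof.* We use Beneš's theorem [1] in the following form. Let $(j_1,\dots,j_{2r-1})=(1,\dots,r,\dots,1)$. Every permutation of $\{0,1\}^r$ is a composition of $2r-1$ permutations, the $k$-th of which sends each $a$ to $a$ or to $a^{(j_k)}$.

A *record* consists of a time, the head positions, and a transition. The transition specifies the old and new control states, the symbols read and written, and the moves. A record takes $O(r)$ bits. Label each vertex $a$ with a record $L_0(a)$ and, separately for each tape, with records $L_1(a),\dots,L_{2r-1}(a)$. Impose the following conditions.

1. The record $L_0$ at vertex $t$ has time $t$. The first record starts in the initial state with the initial head positions, and the last ends in the accepting state. Each record after the first starts with the state and positions with which the previous one ends.
2. For each tape and all $k$ and $a$, the pair $(L_k(a),L_k(a^{(j_k)}))$ equals $(L_{k-1}(a),L_{k-1}(a^{(j_k)}))$ or its reverse.
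3. For each tape, the records $L_{2r-1}$, taken in vertex order, increase lexicographically in the pair (position on that tape, time). If a record has the same position as its predecessor in this list, it reads the symbol that its predecessor writes. Otherwise, or if it is first, it reads the initial content of the cell.

Condition 2 makes each list $L_{2r-1}$ a permutation of $L_0$, and by Beneš's theorem it allows every permutation. Condition 3 then says that each step reads the current content of the scanned cells. So the conditions can be met exactly when the transitions of $L_0$ form an accepting run.

Each condition is a polynomial-time test on $x$, a vertex, and the labels of that vertex and its neighbours. Let $E$ contain atoms for the vertex's own label. Let $E_j$ consist of atoms for the labels of both ends of its edge in direction $j$, the end with $j$-th bit $0$ first. Add atoms for the gates of a circuit performing the tests. Let $\chi$ say that the vertex's label equals the appropriate half of every $E_j$, that the gate values are correct, and that the circuit accepts. ∎

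### A.6 Proof of Theorem 3(b)

Put $r=\mathrm{wd}(H)$. If $r=0$, decide the question directly and output a suitable propositional formula. Otherwise, make $M$ idle after accepting and take the instance of Lemma 2, written in auxiliary atoms. It suffices to express in $\mathcal L^H$ that a tiling exists.

Choose $X_0\in H$ attaining the width. Put $F=\{X\in H:|X|\ge|X_0|\}$ and $K=\bigcap F$, and write $X_0\setminus K=\{p_1,\dots,p_r\}$. Let $q$ be least with $2^q>2|H|$.

*The code.* Let $v_j$ be the union of $\{p_j\}$ and a uniformly random subset of $U\setminus X_0$, independently for each $j$. Put $e(a)=\sum_ja_jv_j$. Then $e(a)\cap X_0=\{p_j:a_j=1\}$, and $e(a)\setminus X_0$ is uniformly distributed when $a\ne0$.

Let $Y\in F^+$. At most $2^{|X_0\setminus Y|}$ words $a$ satisfy $e(a)\cap X_0\cap Y=\emptyset$. Each nonzero one has $e(a)\cap Y=\emptyset$ with probability $2^{-|Y\setminus X_0|}$. Moreover,

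$$|Y\setminus X_0|-|X_0\setminus Y|=|Y|-|X_0|\ge q.$$

So the probability that $e(a)\cap Y=\emptyset$ for some $a\neq0$ and some $Y$ is at most $2|H|2^{-q}<1$. Fix the $v_j$ so that $a\mapsto e(a)\cap Y$ is injective for every $Y\in F^+$.

*The formula.* For each $j\le r$ and $b\in\{0,1\}$, take a link with family $F$, cargo $E_j\cup(Z\setminus\{z_j\})$, start marker $\alpha_{j,b}$ and end marker $\beta_{j,b}$. Let $o$ be one more auxiliary atom. Let $\theta$ be the conjunction of the link formulas and of the following, for all $j$, $b$ and $y\in E$:

$$
\begin{gathered}
o\to\Big(\chi\wedge\bigwedge_i(z_i\leftrightarrow p_i)\Big),\qquad (o\wedge y^b)\to[X_0](o\to y^b),\\
(o\wedge z_j^b)\to\alpha_{j,b},\qquad \beta_{j,b}\to(o\wedge z_j^{1-b}).
\end{gathered}
$$

Put $\varphi=o\wedge\Box^{2|H|(r+1)}\theta$. It is computable in polynomial time, since $2^q\le4|H|$.

*Suppose $\varphi$ holds at $s_0$.* Call a state *$i$-good* if it satisfies $o$, agrees with $s_0$ on $K$, and lies within distance $2|H|i$ of $s_0$. Its *address* is its valuation of $Z$. Let $i\le r$. By Lemma 1(i), for each $i$-good state with address $a$ and each $j$, there is an $(i+1)$-good state with address $a^{(j)}$ and the same values on $E_j$. Hence every $a$ is the address of some $r$-good state $s(a)$. Put $g(a)=s(a)\cap(Z\cup E)$, which satisfies $\chi$.

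Two $(r+1)$-good states with the same address agree on $K$ and on $p_1,\dots,p_r$, hence on $X_0$. By $\theta$, they agree on $E$. Apply this to $s(a^{(j)})$ and the state obtained from $s(a)$ in direction $j$. It follows that $g(a)$ and $g(a^{(j)})$ agree on $E_j$, so $g$ is a tiling.

*Suppose $g$ is a tiling.* Put

$$s(a)=e(a)\cup g(a)\cup\{o\}\cup\{\alpha_{j,a_j},\ \beta_{j,1-a_j}:j\le r\}.$$

These states fit the link $(j,b)$: pair $s(a)$ with $s(a^{(j)})$ for the words with $a_j=b$, and take $v=v_j$. Apply Lemma 1(ii). The new states contain neither $o$ nor an end marker, and distinct states $s(a)$ differ on $X_0$. Thus $\theta$ holds everywhere, and $\varphi$ holds at every $s(a)$. ∎

### A.7 Proof of Theorem 4

A regular bound satisfies $\kappa(n^{2^j})\ge2^j\kappa(n)$, so constant factors can be absorbed by raising $n$ to a power. For membership, check that $\varphi\in\mathcal L_{\kappa,\sigma}$ and apply Theorem 2(b) with $H=H(\varphi)$.

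For hardness, let $M$ and $c$ witness that a language is in $\mathrm{Alt}(\kappa,\sigma)$. Let $x$ have length $n\ge2$, and put $k=\kappa(n^c)$ and $u=\sigma(n^c)$.

*Cutting the computation at its forks.* For $0\le i\le u$, call a triple $(\Gamma,\Gamma^0,\Gamma^1)$ of configurations *$i$-correct* if zero or more existential steps lead from $\Gamma$ to

- an accepting configuration equal to both $\Gamma^0$ and $\Gamma^1$, or
- provided $i<u$, a universal configuration with successors $\Gamma^0$ and $\Gamma^1$.

For $i=0$ we also require that $\Gamma$ be the initial configuration on $x$. Then $M$ accepts $x$ if and only if

> $(*)$ there are $|w|$-correct triples $(\Gamma_w,\Gamma_w^0,\Gamma_w^1)$, for the binary words $w$ of length at most $u$, such that $\Gamma_{wb}=\Gamma_w^b$ whenever $|w|<u$.

Indeed, an accepting tree yields such triples because its branches have at most $u$ forks. Conversely, given the triples, downward induction on $|w|$ shows that every $\Gamma_w$ leads to acceptance.

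Let $M'$ be a nondeterministic machine that works as follows on input $(x,i,u)$. Starting at its first step, it guesses three strings on three tapes, one symbol of each per step. It then checks that they encode an $i$-correct triple, each configuration being followed by padding symbols $\#$. Transitions outside the guessing phase are deemed to guess $(\#,\#,\#)$.

Since $k\ge\lfloor\log n\rfloor$, there is $r=O(k)$ such that $M'$ can accept within $2^r$ steps every correct triple arising from a computation of $M$ on $x$. For each $i$, apply Lemma 2 to $M'$, $(x,i,u)$ and $r$. We obtain instances $(Z,E^i,(E^i_j)_j,\chi_i)$ with a common $Z$ and pairwise disjoint sets $E^i$.

*The formula.* Take fresh atoms $b_1,\dots,b_u$. Put $B_i=\{b_1,\dots,b_i\}$ and $Z_j=Z\setminus\{z_j\}$. Write $\mathrm{dep}(X,y)$ for $(y\to[X]y)\wedge(\neg y\to[X]\neg y)$. Let $\varphi=[\emptyset]\theta$, where $\theta$ is the conjunction of:

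1. $\langle B_{i-1}\rangle b_i\wedge\langle B_{i-1}\rangle\neg b_i$ for $1\le i\le u$, and $\langle B_u\cup Z_j\rangle z_j\wedge\langle B_u\cup Z_j\rangle\neg z_j$ for $j\le r$ (compare the grid formula of [6]);
2. for $0\le i\le u$, the formulas $\chi_i$, $\mathrm{dep}(B_i\cup Z,y)$ for $y\in E^i$, and $\mathrm{dep}(B_i\cup Z_j,y)$ for $j\le r$ and $y\in E^i_j$;
3. for $1\le i\le u$, a propositional formula of constant size comparing the transitions encoded in $E^i$ and $E^{i-1}$. It says that the first symbol guessed in $E^i$ equals the second symbol guessed in $E^{i-1}$ if $b_i$ is false, and the third if $b_i$ is true.

In a model of $\varphi$, item 1 makes every valuation of $B_u\cup Z$ occur. By item 2, each valuation $w$ of $B_i$ determines a tiling $g_w$ of the $i$-th instance, and hence an $i$-correct triple. Item 3 gives $(*)$.

Conversely, suppose $M$ accepts $x$. Take triples from an accepting tree, and corresponding tilings $g_w$. The states

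$$\{b_i:w_i=1\}\cup\bigcup_{i=0}^u g_{w_1\cdots w_i}(a)\qquad(w\in\{0,1\}^u,\ a\in\{0,1\}^r)$$

form a model of $\varphi$.

*Width and span.* The formula is computable in time polynomial in $n$. Each of its index sets has the form $B_i\cup Y$ with $Y\subseteq Z$. Every such set of size at least $t$ contains $B_{\max(t-r,0)}$, so $\mathrm{wd}(\varphi)\le r=O(k)$. By Fact 1, $\mathrm{sp}(\varphi)\le u+r+O(\log n)=O(u)$.

Finally, conjoin propositional tautologies until the length is at least $n^{c2^j}$, for a sufficiently large constant $j$. This changes neither width nor span, and it puts the formula in $\mathcal L_{\kappa,\sigma}$. ∎

### A.8 Proofs of the corollaries

We use the nondeterministic time hierarchy theorem [14]: if $t_2$ is time-constructible and $t_1(n+1)=o(t_2(n))$, then $\mathrm{NTIME}(t_2)\not\subseteq\mathrm{NTIME}(t_1)$.

*Corollary 1.* Suppose the ratio is bounded. A satisfiable formula without operators needs one state. For any other formula $\varphi$ of the fragment, $H=H(\varphi)$ lies in $\mathcal H$ and $\|H\|\le|\varphi|$. Fact 1 gives $\mathrm{sp}(\varphi)=O(\log|\varphi|)$, and Theorem 1(a) applies.

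Conversely, apply Theorem 1(b) with $\ell=\ell_H$. The formula has length $2^{O(\ell_H)}$, so the polynomial model property gives $\mathrm{sp}_{\ell_H}(H)=O(\ell_H)$. ∎

*Corollary 2.* The upper bounds follow from Theorem 2 and Fact 1. NP-hardness is inherited from propositional logic.

If $s_m/\log m\to\infty$, the least $m$ with $s_m\ge v$ is $2^{o(v)}$, and it can be found in time $2^{o(v)}$. Theorem 3(a), applied to the universal closure of $\chi$, gives a reduction running in time $2^{o(v)}|\chi|^{O(1)}$. This proves (a).

If $w_m/\log m\to\infty$, the least $m$ with $w_m\ge2n$ is $2^{o(n)}$. By Theorem 3(b), every language in $\mathrm{NTIME}(2^n)$ reduces to the problem in time $2^{o(n)}$. Membership in NP would contradict the hierarchy theorem, and membership in PSPACE would give the stated inclusion. This proves (b).

For (c), we may take $\varepsilon<1$ rational. Choose a language in $\mathrm{NTIME}(2^{(1-\varepsilon/3)n})$ but not in $\mathrm{NTIME}(2^{(1-2\varepsilon/3)n})$. On long inputs, Theorem 3(b) reduces it to the problem in polynomial time, with $m=n$. The supposed algorithm would put it in the smaller class. ∎

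*Corollary 3.* The class $\mathrm{Alt}(\lfloor\log n\rfloor,n)$ is alternating polynomial time, which equals PSPACE [4]. A computation tree with at most $2^k$ steps and $k$ forks on each branch can be guessed and checked in time $2^{O(k)}$. Hence $\mathrm{Alt}(\kappa,\kappa)=\bigcup_c\mathrm{NTIME}(2^{\kappa(n^c)})$. Theorem 4 gives the table, and the hierarchy theorem gives strictness. ∎

### A.9 Proofs of the propositions

*Proposition 1.* A model over $A$ satisfies the added conjunct. Conversely, that conjunct says that $f(s)$ depends only on $s\cap A$. Replacing each state $s$ by $s\cap A$ therefore gives a model over $A$, and by induction it preserves the truth of formulas over $A$.

Adding $\emptyset$ and $A$ to $H$ changes no existing core. Each of these two sets is its own core, so each contributes $0$ to the width and at most $\ell$ to the span. ∎

*Proposition 2.* We may assume that $\varphi$ has an operator, so that $2^\ell\le|\varphi|$ for $\ell=\ell(\varphi)$. An index set of size at most $|\mathsf{PF}|$ has its interval in $(0,\ |\mathsf{PF}|+\ell]$. Every larger index set contains $\mathsf{NF}$, and hence so does its core. Its interval therefore lies in $(|\mathsf{NF}|,\ |\mathsf{NF}|+|\mathsf{PF}|+\ell]$. Thus $\mathrm{sp}(\varphi)\le2(|\mathsf{PF}|+\ell)$.

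Theorem 1(a) gives a submodel of the stated size, which is again over $A$. When $|\mathsf{PF}|=O(\log|\varphi|)$, such a model can be guessed and checked in polynomial time. NP-hardness is inherited from propositional logic. ∎
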